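# Cross-Validation and Negative Transfer in Locally Linear Regression for Locally Stationary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias-corrected transfer estimator of Park (2025) has an oracle rate that improves as the difference between the source and target regression functions becomes flatter. We determine when this rate survives cross-validation of the time and covariate bandwidths. We assume finitely dependent, locally stationary covariates, short-memory errors independent of the covariates, random folds, and a geometric bandwidth grid whose windows exceed a large constant size. Small eigenvalues of the local design matrix are truncated.

With $T$ target observations, cross-validation adds at most a term of order $1/(T\tau)$ to the rate in average squared error. Here $\tau$ is the smallest time bandwidth that the search pairs with an *unsafe* covariate bandwidth, defined by an explicit sign condition. If the sign is strictly negative and the source fit is accurate, this term is attained by bias functions that are nearly affine. Along multiples of a strictly convex bias function, it disappears above a threshold that we identify. Transfer can therefore fail because the source is too close to the target.

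In an example with AR(1) errors and a perfect source, the transfer estimator is inconsistent, the target-only estimator has the usual rate, and an interleaved test set prefers the inconsistent estimator. Bounding the time bandwidth below by a power of the covariate bandwidth restores the oracle rate.

## 1 Introduction

Regression relationships in long time series tend to drift, and their errors tend to be serially correlated. Locally stationary models (Dahlhaus, 1997) accommodate both features. Vogt (2012) developed kernel regression for such models by smoothing jointly over rescaled time and the covariates.

Park (2025) extended this theory to locally linear fitting and to transfer learning. The transfer estimator fits a long source series and then smooths the target residuals to estimate the difference $b$ between the two regression functions. Suppose there are $T$ target observations and $d$ covariates, and the Hessian of $b$ is bounded by $\eta$. When the source error and the nonstationarity remainder are negligible, an oracle bandwidth gives the uniform rate

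$$\eta^{(d+1)/(d+5)}(\log T/T)^{2/(d+5)}. \tag{1}$$

A smaller discrepancy thus gives a better rate, as it does under independent sampling (Cai and Pu, 2024). The oracle bandwidth depends on the unknown $\eta$. Park's numerical work instead selects separate time and covariate bandwidths by cross-validation, and names the lack of theory for this step as a limitation.

Earlier work suggests two different answers. For smoothing over time alone, positive error correlation makes cross-validation undersmooth, sometimes to the point of interpolation (Altman, 1990; Hart, 1991). The standard remedies delete neighboring observations or change the kernel (Chu and Marron, 1991; Hall, Lahiri and Polzehl, 1995; De Brabanter et al., 2011). For smoothing over a random covariate, cross-validation can remain optimal under mixing (Härdle and Vieu, 1992; Xia and Li, 2002). A small covariate window rarely contains temporal neighbors, an effect called whitening by windowing (Hart, 1996).

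For locally stationary processes, Richter and Dahlhaus (2019) prove optimality of a cross-validated time bandwidth for parameter curves with martingale difference scores. Dahlhaus and Richter (2023) treat local moment estimators. Zhang and Wu (2015) smooth over both time and covariates and work with bandwidths of a prescribed order.

In the transfer problem both mechanisms operate, and the shape of $b$ decides between them. Curvature in the covariates forces a small covariate window, which protects the choice of the time bandwidth. A good source removes that curvature. Cross-validation is then free to smooth the covariates out, as it does with irrelevant regressors (Hall, Li and Racine, 2007), and to fit the serial correlation with a very short time window.

The two mechanisms are classical. Our contribution is a quantitative analysis of their competition, under the assumptions of Section 2.3. Section 3 expands the validation criteria uniformly over the grid, including windows of bounded size and infinite covariate bandwidths. Section 4 derives matching upper and lower bounds for the cost of cross-validation, a necessary and sufficient condition on the search set, and the threshold at which the failure stops. Section 5 gives an explicit example, and Section 6 discusses the scope of the results. Proofs are in the appendices.

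## 2 Transfer learning framework

### 2.1 Model Setup

Let $d\ge1$ and $z_t=(t/T,X_t)\in\mathcal Z=[0,1]^{d+1}$. The target observations are

$$Y_t=m^{(0)}(z_t)+\varepsilon_t,\qquad t=1,\dots,T.$$

The source supplies an estimate $\hat m^{(1)}$ of its own regression function $m^{(1)}$. The bias function $b=m^{(0)}-m^{(1)}$ may depend on $T$. Target-only estimation is the special case $\hat m^{(1)}=m^{(1)}=0$.

The training set $\mathcal F$ is either $\{1,\dots,T\}$ or $\{t\le T:4\nmid t\}$. In the second case every fourth observation is kept for testing, as in Park's application.

### 2.2 Estimation Procedure

Fix $\varrho\in(0,1)$. Let $\mathcal A$ consist of $1,\varrho,\varrho^2,\dots$ and finitely many values in $(1,\infty]$. Bandwidth pairs are taken from

$$\mathcal G=\{\mathbf h=(h,a):\ h\in\{1,\varrho,\varrho^2,\dots\},\ a\in\mathcal A\},$$

where $h$ acts on time and $a$ on the covariates. Put

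$$\bar a=\min(a,1),\qquad \theta=h\bar a^d,\qquad \lambda=|\mathcal F|h,\qquad n=|\mathcal F|\theta .$$

Up to constants, $\lambda$ is the length of a time window and $n$ is the expected number of observations in a full window. For $z=(u,x)$ and $z'=(u',x')$, define

$$W(z,z')=K\Big(\frac{u'-u}{h}\Big)\prod_{j=1}^dK\Big(\frac{x_j'-x_j}{a}\Big),\qquad \psi(z,z')=\Big(1,\frac{u'-u}{h},\frac{x'-x}{\bar a}\Big)^{\!\top}.$$

**Step 1. Bias correction.** For a subset $\mathcal S\subset\mathcal F$ of nominal proportion $p_*$, let

$$\hat G(z)=\frac1{p_*n}\sum_{s\in\mathcal S}(W\psi\psi^\top)(z,z_s).$$

Obtain $\hat G_\kappa(z)$ by raising every eigenvalue below $\kappa$ to $\kappa$. With $e_1$ the first unit vector, set

$$\hat m^{\rm TL}_{\mathbf h}(z;\mathcal S)=\hat m^{(1)}(z)+e_1^\top\hat G_\kappa(z)^{-1}\frac1{p_*n}\sum_{s\in\mathcal S}(W\psi)(z,z_s)\{Y_s-\hat m^{(1)}(z_s)\}.$$

This is Park's locally linear transfer estimator whenever $\hat G(z)\succeq\kappa I$.

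**Step 2. Bandwidth selection.** Draw independent labels $J_t$, uniform on $\{1,\dots,V\}$ and independent of all data. Here $V\ge2$ is fixed, and $p=1-1/V$. Leave-one-out validation is included by taking continuous labels and $p=1$. With $\mathcal F_t=\{s\in\mathcal F:J_s\ne J_t\}$ and $p_*=p$, define

$${\rm CV}(\mathbf h)=\frac1{|\mathcal F|}\sum_{t\in\mathcal F}\{Y_t-\hat m^{\rm TL}_{\mathbf h}(z_t;\mathcal F_t)\}^2.$$

Let $\hat{\mathbf h}=(\hat h,\hat a)$ minimize this over a search set $\mathcal H_T\subset\mathcal G$.

**Step 3. Refitting.** Report $\hat m^{\rm TL}_{\hat{\mathbf h}}(\cdot\,;\mathcal F)$, with $p_*=1$. Its loss is ${\rm ASE}(\hat{\mathbf h})$, where

$${\rm ASE}(\mathbf h)=\frac1{|\mathcal F|}\sum_{t\in\mathcal F}\{\hat m^{\rm TL}_{\mathbf h}(z_t;\mathcal F)-m^{(0)}(z_t)\}^2.$$

Lower bounds for ASE also hold for the squared uniform error. If there is a test set, ${\rm Test}(\mathbf h)$ is the average of $\{Y_t-\hat m^{\rm TL}_{\mathbf h}(z_t;\mathcal F)\}^2$ over $t\notin\mathcal F$.

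### 2.3 Assumptions

**(A1) Covariates.** We have $X_t=X_t(t/T)$, where $X_t(u)=H(u;\zeta_t,\dots,\zeta_{t-q})\in[0,1]^d$, the $\zeta_t$ are i.i.d., and $q\ge0$ is fixed. Moreover $\mathbb E|X_t(u)-X_t(u')|\le C|u-u'|$. The density $f(u,x)$ of $X_t(u)$ is Lipschitz and positive on $\mathcal Z$. The pairs $(X_s,X_t)$, $s\ne t$, have uniformly bounded densities.

**(A2) Errors.** The process $(\varepsilon_t)$ is strictly stationary, centered and independent of $(\zeta_t)$, with finite fourth moment. Its autocovariances $\gamma_k$ and its fourth-order cumulants are absolutely summable. Its spectral density is positive.

**(A3) Bias function.** The function $b$ is $C^2$, and $|b|$, $|\nabla b|$ and $\|\nabla^2b\|_F$ are bounded by a fixed $M$. We write $\eta=\sup\|\nabla^2b\|_F$ and $\eta_x=\sup\|\nabla_x^2b\|_F$.

**(A4) Source.** The fit $\hat m^{(1)}$ is independent of the target process, and $\sup_{\mathcal Z}|\hat m^{(1)}-m^{(1)}|=O_P(\delta_T)$. We put $r_T=T^{-1}+\delta_T^2$.

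**(A5) Kernel.** $K$ is a symmetric Lipschitz probability density on $\mathbb R$, supported on $[-1,1]$ and maximal at zero. We write $R=\int K^2$. The fixed constant $\kappa>0$ satisfies

$$G(z):=\theta^{-1}\int_{\mathcal Z}(W\psi\psi^\top)(z,z')f(z')\,dz'\succeq2\kappa I\qquad\text{for all }z,\mathbf h .$$

**(A6) Search set.** $\mathcal H_T$ is deterministic and nonempty, and all its elements satisfy $n\ge N_0$ for a sufficiently large constant $N_0$.

Every small enough $\kappa$ satisfies (A5). Indeed, in the rescaled coordinates of $\psi$, the domain contains a cube of fixed size, with a vertex at the origin, on which $Wf$ is bounded below. Assumption (A1) implies local stationarity in the sense of Vogt (2012), with moment index one.

The positive constants $c$, $C$ and $N_0$ depend only on the fixed ingredients above. They do not depend on $T$, $\mathbf h$, $\mathcal H_T$ or $b$. The symbol $\Xi$ denotes a nonnegative $O_P(1)$ variable that does not depend on $\mathbf h$. The values of $c$, $C$ and $\Xi$ may change between occurrences.

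## 3 Uniform expansions of the validation criteria

### 3.1 Equivalent kernels

The population version of the smoother is

$$L(z,z')=\theta^{-1}e_1^\top G(z)^{-1}(W\psi)(z,z'),\qquad Lg(z)=\int L(z,z')g(z')f(z')\,dz'.$$

It reproduces affine functions. Let $W_a$ and $\psi_a$ be $W$ and $\psi$ with the time factor and the time coordinate deleted. The corresponding kernel at a frozen time $u$ is

$$\ell_{a,u}(x,y)=e_1^\top\Big\{\int(W_a\psi_a\psi_a^\top)(x,y')f(u,y')\,dy'\Big\}^{-1}(W_a\psi_a)(x,y).$$

Let $X'$ have density $f(u,\cdot)$ and be independent of everything else. Define

$$\nu_k(a)=\int_0^1\mathbb E\big[\ell_{a,u}(X',X_0(u))\,\ell_{a,u}(X',X_k(u))\big]du,\qquad \mu_k(a)=\int_0^1\mathbb E\,\ell_{a,u}(X_0(u),X_k(u))\,du .$$

Let $w_k$ be the limiting proportion of $s\in\mathcal F$ with $s+k\in\mathcal F$. It equals $2/3$ if there is a test set and $4\nmid k$, and $1$ otherwise. Put

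$$v(a)=\frac{R\gamma_0\nu_0(a)}p+\sum_{k\ne0}w_k\gamma_k\{R\nu_k(a)-2K(0)\mu_k(a)\},$$

$$v_{\rm test}(a)=R\sum_kw_k\gamma_k\nu_k(a)-2K(0)\sum_{4\nmid k}\gamma_k\mu_k(a).$$

We call $a\in\mathcal A$ **unsafe** if $v(a)\le0$.

For independent covariates ($q=0$), we have $\nu_k=\mu_k=1$ for $k\neq0$, because $\ell_{a,u}$ reproduces constants. Then

$$v(a)=\frac{R\gamma_0\nu_0(a)}p-\{2K(0)-R\}\Gamma,\qquad \Gamma=\sum_{k\ne0}w_k\gamma_k . \tag{2}$$

This is the counterpart of the classical fixed-design calculation for correlated errors. Since $R\le K(0)$, any fixed $a$ is unsafe for AR(1) errors with coefficient close enough to one. Also $\nu_0(\infty)=d+1$, since $\ell_{\infty,u}$ is the kernel of the orthogonal projection onto affine functions.

### 3.2 The expansion

We treat three schemes together. Each has an evaluation set $\mathcal E$, and $\langle\cdot\rangle$ denotes the average over $t\in\mathcal E$.

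| Scheme | $\mathcal E$ | Sample used at $z_t$ | $\Delta(\mathbf h)$ |
|---|---|---|---|
| fit | $\mathcal F$ | $\mathcal F$ | ${\rm ASE}(\mathbf h)$ |
| cv | $\mathcal F$ | $\mathcal F_t$ | ${\rm CV}(\mathbf h)-\langle\varepsilon_t^2\rangle$ |
| test | $\mathcal F^c$ | $\mathcal F$ | ${\rm Test}(\mathbf h)-\langle\varepsilon_t^2\rangle$ |

Set $B(\mathbf h)=\mathbb E\langle(Lb-b)^2(z_t)\rangle$ and $\omega=\eta_x+h\eta$.

**Theorem 3.1.** *Assume (A1)–(A5). For each scheme there are deterministic numbers $D(\mathbf h)$, not depending on $b$ or the source, such that the following hold.*

*(a) For every $\epsilon\in(0,1)$ there are $N_\epsilon$, $C_\epsilon$ and $\Xi$ such that, simultaneously for all $\mathbf h\in\mathcal G$ with $n\ge N_\epsilon$,*

$$\Delta\le(1+\epsilon)B+D+\frac{\epsilon+C_\epsilon\omega^2}{n}+\Xi r_T, \tag{3}$$

$$\Delta\ge\Big\{(1-\epsilon)B-\frac{C_\epsilon\omega^2}n\Big\}_++D-\frac\epsilon n-\Xi r_T. \tag{4}$$

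*(b) We have $B\le C\min\{\omega^2,\eta^2(h+\bar a)^4\}$. For $n$ large enough, $c/n-C/\lambda\le D\le C/n$, and $D_{\rm fit}\ge c/n$.*

*(c) For fixed $a$, as $h\to0$ and $\lambda\to\infty$, we have $\lambda D_{\rm cv}\to v(a)$ and $\lambda D_{\rm test}\to v_{\rm test}(a)$.*

*(d) With probability tending to one, no eigenvalue is truncated at any $z_t$, $t\in\mathcal E$, for any $\mathbf h$ with $n\ge\log^2T$.*

Parts (b) and (c) give $v(a)\ge c\bar a^{-d}-C$, so only finitely many $a$ are unsafe. When $v(a)<0$, shortening the time window lowers the noise part of the validation score and raises the noise part of the loss.

## 4 Convergence Rate Analysis

Write $\mathcal R(\mathbf h)=B(\mathbf h)+1/n$, with $\mathcal E=\mathcal F$. By Theorem 3.1, ${\rm ASE}(\mathbf h)$ has the order of $\mathcal R(\mathbf h)$, up to $O_P(r_T)$. Define

$$\tau_T=\min\{h:(h,a)\in\mathcal H_T,\ a\text{ unsafe}\},\qquad \lambda_T=|\mathcal F|\tau_T,$$

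with $\tau_T=1$ if there is no such pair.

### 4.1 The cost of cross-validation

**Theorem 4.1.** *Under (A1)–(A6),*

$${\rm ASE}(\hat{\mathbf h})\le C\Big\{\min_{\mathcal H_T}\mathcal R+\frac1{\lambda_T}\Big\}+O_P(r_T).$$

The next theorem shows that the term $1/\lambda_T$ cannot be improved.

**Theorem 4.2.** *Assume (A1)–(A6) and $\lambda_Tr_T\to0$. Suppose $(\tau_T,a_1)\in\mathcal H_T$ for a fixed $a_1$ with $v(a_1)<0$. There is $c_1>0$ such that, if*

$$(\eta_x+\tau_T\eta)^2\lambda_T\le c_1,$$

*then with probability tending to one $\hat a$ is unsafe, $\tau_T\le\hat h\le C\tau_T$, and*

$$\frac c{\lambda_T}\le{\rm ASE}(\hat{\mathbf h})\le\frac C{\lambda_T}. \tag{5}$$

*In particular, the estimator is inconsistent if $\lambda_T$ is bounded.*

The condition on $b$ holds for $b=0$. When $T\tau_T^3\to0$, it also holds for every $b(u,x)=b_1(u)+b_2(u)^\top x$ satisfying (A3). The failure thus includes domains that differ by a time-varying level and slope of any fixed size.

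**Corollary 4.3.** *Assume (A1)–(A5).*

*(i) Suppose (A6) holds, $(1,1)\in\mathcal H_T$, $\delta_T^2=O(1/T)$, and $v$ has no zero in $\mathcal A$. Then ${\rm ASE}(\hat{\mathbf h})=O_P(\min_{\mathcal H_T}\mathcal R)$ for every sequence of bias functions satisfying (A3) if and only if $\liminf\tau_T>0$.*

*(ii) Fix $k_0\ge1$ and take $\mathcal H_T=\{\mathbf h\in\mathcal G:h\ge\bar a^{k_0},\ n\ge\log^2T\}$. Then, with or without eigenvalue truncation,*

$${\rm ASE}(\hat{\mathbf h})=O_P\big(\eta^{2(d+1)/(d+5)}T^{-4/(d+5)}+T^{-1}+\delta_T^2\big).$$

The leading term in (ii) is the square of (1) without the logarithm. The rule uses neither $\eta$ nor the error correlations, and it deletes no temporal neighbors.

### 4.2 A phase transition in the size of the bias

Fix a $C^2$ function $b_0$ such that $b_0(u,\cdot)$ is strictly convex or strictly concave for some $u$. Define

$$\mathcal B(a)=\int_{\mathcal Z}\Big\{\int\ell_{a,u}(x,y)b_0(u,y)f(u,y)\,dy-b_0(u,x)\Big\}^2f(u,x)\,du\,dx .$$

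**Theorem 4.4.** *Assume (A1)–(A6), $\lambda_Tr_T\to0$, and $v(a)<0$ for some $a\in\mathcal A$. Let $b=\alpha_Tb_0$. Then $\mathcal B(a)>0$ for all $a$, and*

$$c_*=\max_{a\in\mathcal A}\frac{-v(a)}{\mathcal B(a)}\in(0,\infty).$$

*Fix $\epsilon_0\in(0,1)$, and allow $N_0,c,C$ to depend on $\epsilon_0$ and $b_0$.*

*(i) If $\alpha_T^2\lambda_T\le(1-\epsilon_0)c_*$, and $(\tau_T,a_*)\in\mathcal H_T$ for a maximizer $a_*$, then (5) holds with probability tending to one.*

*(ii) If $\alpha_T^2\lambda_T\ge(1+\epsilon_0)c_*$, then both $\mathcal R(\hat{\mathbf h})$ and ${\rm ASE}(\hat{\mathbf h})$ are at most $C\min_{\mathcal H_T}\mathcal R+O_P(r_T)$.*

The loss drops as the source moves away from the target. Suppose $\delta_T^2=O(1/T)$ and the search set contains both $(\tau_T,a_*)$ and a pair $h=a\asymp\tau_T^{1/(d+5)}$. Just below the threshold, the loss has order $T^{-1}\tau_T^{-1}$. Just above it, the loss is $O_P(T^{-1}\tau_T^{-(d+1)/(d+5)})$. When $\lambda_T$ is bounded, this is a drop from a constant to $O_P(T^{-4/(d+5)})$.

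## 5 An explicit example

We take the regression surface, quadratic bias family, kernel and number of folds from Park's simulation, and the test split from Park's application. Thus $d=1$, $K(x)=\frac34(1-x^2)_+$, $V=10$, every fourth observation is held out, and

$$m^{(0)}(u,x)=2\sin(\pi x)(0.5u+2)+u(1-x)+2,\qquad m^{(1)}=m^{(0)}+\alpha_T\frac{u^2+x^2}2,$$

with $|\alpha_T|\le10$.

Let the $X_t$ be i.i.d. uniform on $[0,1]$. Let the errors be an independent stationary Gaussian AR(1) process with coefficient $\phi\in(10/19,1)$. Take $\kappa$ as in (A5), and assume (A4) with $\delta_T^2=O(T^{-2/3})$. Finally, let $\infty\in\mathcal A$ and search over all grid pairs with $n\ge N_T$.

**Theorem 5.1.** *In this example there are positive constants $N_0,c,c_1,C_1$ such that the following hold whenever $N_0\le N_T\le T^{1/2}$.*

*(a) The cross-validated target-only estimator has ${\rm ASE}=O_P(T^{-2/3})$.*

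*(b) If $\alpha_T^2\ge C_1/N_T$, the cross-validated transfer estimator has ${\rm ASE}=O_P(T^{-2/3})$.*

*(c) If $\alpha_T^2\le c_1/N_T$, the cross-validated transfer estimator has ${\rm ASE}\ge c/N_T$ with probability tending to one.*

*(d) In case (c), with probability tending to one, the test error of the transfer estimator is smaller than that of the target-only estimator by at least $c/N_T$.*

Take $N_T$ constant, $\alpha_T=0$ and $\hat m^{(1)}=m^{(0)}$. The source then supplies the exact answer, yet the cross-validated correction makes the estimator inconsistent, and the test set reports an improvement.

For $N_T=\log^2T$, Theorem 3.1(d) shows that the conclusions apply to the untruncated estimator. Its loss is then at least $c/\log^2T$, compared with $O_P(T^{-2/3})$ without the source.

## 6 Discussion

### 6.1 Implications for bandwidth selection

These results do not contradict Park's theorems, which concern deterministic shrinking bandwidths. They show that the gain in (1) does not extend to cross-validation over general search sets, and Corollary 4.3 identifies the search sets for which the oracle property holds. With independent errors $v$ is positive, so a simulation with such errors cannot display this mechanism.

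Theorem 5.1(d) also limits what an interleaved test set can establish. The selected estimator predicts held-out responses well because it interpolates neighboring errors. That is useful for filling gaps in a series, but it is not evidence of a better estimate of $m^{(0)}$. Park does not specify the fold construction or the search range, and we make no claim about what happened in the fuel price data.

### 6.2 Concluding Remarks

Our upper bounds concern average squared error and have not been proved for the uniform loss. The assumptions exclude covariates with infinite memory and autoregressive feedback from the errors to the covariates. The constant $N_0$ is not explicit, and Theorem 4.4 says nothing at the threshold itself. Within this scope, the cost of cross-validation has exact order $1/(T\tau_T)$ in the setting of Theorem 4.2, and a simple restriction on the search set removes it.

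## References

Altman, N. S. (1990). Kernel smoothing of data with correlated errors. *J. Amer. Statist. Assoc.* 85, 749–759.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

Chu, C.-K. and Marron, J. S. (1991). Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.* 19, 1906–1918.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Ann. Statist.* 25, 1–37.

Dahlhaus, R. and Richter, S. (2023). Adaptation for nonparametric estimators of locally stationary processes. *Econometric Theory* 39. arXiv:1902.10381.

De Brabanter, K., De Brabanter, J., Suykens, J. A. K. and De Moor, B. (2011). Kernel regression in the presence of correlated errors. *J. Mach. Learn. Res.* 12, 1955–1976.

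Hall, P., Lahiri, S. N. and Polzehl, J. (1995). On bandwidth choice in nonparametric regression with both short- and long-range dependent errors. *Ann. Statist.* 23, 1921–1936.

Hall, P., Li, Q. and Racine, J. S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Rev. Econ. Statist.* 89, 784–789.

Härdle, W. and Vieu, P. (1992). Kernel regression smoothing of time series. *J. Time Ser. Anal.* 13, 209–232.

Hart, J. D. (1991). Kernel regression estimation with time series errors. *J. Roy. Statist. Soc. B* 53, 173–187.

Hart, J. D. (1996). Some automated methods of smoothing time-dependent data. *J. Nonparametr. Statist.* 6, 115–142.

Park, J. (2025). Transfer learning and locally linear regression for locally stationary time series. arXiv:2511.12948.

Richter, S. and Dahlhaus, R. (2019). Cross validation for locally stationary processes. *Ann. Statist.* 47, 2145–2173.

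Vogt, M. (2012). Nonparametric regression for locally stationary time series. *Ann. Statist.* 40, 2601–2633.

Xia, Y. and Li, W. K. (2002). Asymptotic behavior of bandwidth selected by the cross-validation method for local polynomial fitting. *J. Multivariate Anal.* 83, 265–287.

Zhang, T. and Wu, W. B. (2015). Time-varying nonlinear regression models: nonparametric estimation and model selection. *Ann. Statist.* 43, 741–768.

## Appendix A

Throughout, $\mathbf h$ ranges over the grid pairs with $n\ge1$. We use three standard inequalities (Boucheron, Lugosi and Massart, 2013).

- *Rosenthal.* A sum $S$ of independent, centered variables bounded by $C$, with total variance at most $Cn$, satisfies $\mathbb E|S|^k\le C_kn^{k/2}$ for $k\ge2$.
- *Bernstein.* The same sum satisfies $\mathbb P(|S|>\epsilon n)\le2e^{-c_\epsilon n}$.
- *Efron–Stein.* A function $F$ of independent variables satisfies $\operatorname{Var}F\le\frac12\sum_j\mathbb E(F-F^{(j)})^2$, where $F^{(j)}$ has the $j$th variable resampled.

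### A.1 Two auxiliary lemmas

**Lemma A.1.** *Let $\mathcal D$ be a $\sigma$-field, and let $Q_{\mathbf h}>0$ and $\Xi_0=O_P(1)$ be $\mathcal D$-measurable. Suppose $\mathbb E[Z_{\mathbf h}^2\mid\mathcal D]\le\Xi_0Q_{\mathbf h}\theta^{-1/2}/T$. Then for each $\epsilon>0$, simultaneously for all $\mathbf h$,*

$$|Z_{\mathbf h}|\le\epsilon(Q_{\mathbf h}+1/n)+\Xi/T.$$

*Proof.* Put $S=\sum_{\mathbf h}\theta^{3/4}TZ_{\mathbf h}^2/Q_{\mathbf h}$. The grid is geometric, so $\mathbb E[S\mid\mathcal D]\le\Xi_0\sum_{\mathbf h}\theta^{1/4}\le C\Xi_0$. Hence $S=O_P(1)$. Two applications of Young's inequality give

$$|Z_{\mathbf h}|\le\Big(\frac{SQ_{\mathbf h}}{\theta^{3/4}T}\Big)^{1/2}\le\epsilon Q_{\mathbf h}+\frac{S}{\epsilon\theta^{3/4}T}\le\epsilon Q_{\mathbf h}+\frac\epsilon{T\theta}+\frac{C_\epsilon S^4}T .$$

Finally, $n\le T\theta$. ∎

Write $\xi_t=(X_t,J_t)$, and call the independent pairs $(\zeta_j,J_j)$ innovations. Define

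$$I_{ts}=\mathbf 1\{|t-s|\le2Th,\ |X_t-X_s|_\infty\le2\bar a\},\qquad \Pi_t=\frac1n\sum_{s\le T}I_{ts}.$$

**Lemma A.2.** *Let $F_{ts}$ be deterministic functions that satisfy $|F_{ts}(\xi_t,\xi_s)|\le CI_{ts}$ for all values of their arguments. Put $\bar F_{ts}(\xi)=\mathbb EF_{ts}(\xi,\xi_s)$ and*

$$S_t=n^{-1/2}\sum_{s\le T}\{F_{ts}(\xi_t,\xi_s)-\bar F_{ts}(\xi_t)\}.$$

*Then $\mathbb ES_t^4\le C$, $\mathbb E\Pi_t^2\le C$, and $\operatorname{Var}(T^{-1}\sum_tS_t^4)\le Cn/T$.*

*Proof.* Condition on the innovations that generate $\xi_t$ and at most two other $\xi$'s. At most $3(2q+1)$ of the $\xi_s$ involve these innovations. The remaining summands are centered and split into $q+1$ families of independent variables. Each has variance at most $C\bar a^d\mathbf 1\{|t-s|\le2Th\}$, and these bounds sum to at most $Cn$. Rosenthal's inequality bounds every fixed conditional moment of $S_t$ by a constant. Taking $F_{ts}=I_{ts}$ gives $\mathbb E\Pi_t^2\le C$.

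Now resample innovation $j$, and mark the new quantities by primes. Only the $\xi_s$ with $s\in\mathcal J=\{j,\dots,j+q\}$ change. The terms $t\in\mathcal J$ contribute $O(1)$ to the $L^2$ norm of $\sum_t(S_t^4-S_t'^4)$. For $t\notin\mathcal J$,

$$|S_t-S_t'|\le Cn^{-1/2}\sum_{s\in\mathcal J}(I_{ts}+I_{ts}')\le C,$$

and therefore

$$|S_t^4-S_t'^4|\le Cn^{-1/2}\sum_{s\in\mathcal J}\big\{I_{ts}(1+|S_t|^3)+I'_{ts}(1+|S_t'|^3)\big\}.$$

Expand the square below as a sum over $t,t'$, and condition on the innovations of $\xi_s,\xi_t,\xi_{t'}$. The conditional moment bound gives

$$\mathbb E\Big\{\sum_tI_{ts}(1+|S_t|^3)\Big\}^2\le C\,\mathbb E\Big(\sum_tI_{ts}\Big)^2=Cn^2\,\mathbb E\Pi_s^2\le Cn^2 .$$

The primed sum has the same law. Each of the $T+q$ Efron–Stein terms for $\sum_tS_t^4$ is thus at most $Cn$. ∎

### A.2 Proof of Theorem 3.1

Fix a scheme. Let $\chi_{ts}$ indicate that observation $s$ is used in the fit at $z_t$, and define the smoother matrix

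$$A_{ts}=\frac{\chi_{ts}}{p_*n}e_1^\top\hat G_\kappa(z_t)^{-1}(W\psi)(z_t,z_s),\qquad t\in\mathcal E.$$

Put $g_1=m^{(1)}-\hat m^{(1)}$ and $g=b+g_1$. The estimation error at $z_t$ is $\beta_t+(A\varepsilon)_t$, where $\beta_t=\sum_sA_{ts}g(z_s)-g(z_t)$. Set $\hat B=\langle\beta_t^2\rangle$. Let $\iota=0$ in the fit scheme and $\iota=1$ otherwise. Then

$$\Delta=\hat B+2\langle\beta_t(A\varepsilon)_t\rangle+\langle(A\varepsilon)_t^2\rangle-2\iota\langle\varepsilon_t\beta_t\rangle-2\iota\langle\varepsilon_t(A\varepsilon)_t\rangle. \tag{6}$$

We proceed in six steps.

**(i) The local design.** Let $\tilde b_z(z')=b(z')-b(z)-\nabla b(z)^\top(z'-z)$. Where $W(z,z')\ne0$, Taylor's formula gives

$$|\tilde b_z(z')|\le C\min\{\omega,\eta(h+\bar a)^2\},\qquad h|\partial_{u'}\tilde b_z(z')|\le C\omega .$$

Since $(Lb-b)(z)=L\tilde b_z(z)$ and $\int|L(z,z')|\,dz'\le C$, this proves the bound on $B$ in (b).

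Define

$$\hat\Psi_t=\frac1{p_*n}\sum_s\chi_{ts}(W\psi)(z_t,z_s)\tilde b_{z_t}(z_s),\qquad \Psi_t=\frac1\theta\int(W\psi)(z_t,z')\tilde b_{z_t}(z')f(z')\,dz',$$

$$U_t=1+\Pi_t+\sqrt n\,\|\hat G(z_t)-G(z_t)\|+\sqrt n\,\omega^{-1}|\hat\Psi_t-\Psi_t|,\qquad \Lambda=\langle U_t^4\rangle .$$

If $\omega=0$, then $\tilde b_z=0$ and the last term of $U_t$ is omitted.

Apply Lemma A.2 to $\Pi_t$ and to the entries of $\hat G(z_t)$ and $\hat\Psi_t/\omega$. For the latter two, the centering terms are Riemann sums in $u'$ for $G(z_t)$ and $\Psi_t/\omega$. Their integrands have supremum and total variation $O(1/h)$, so the Riemann errors are $O(1/\lambda)$. Hence $U_t$ is at most a constant plus finitely many terms $|S_t|$ of the type in Lemma A.2.

For each such term, $(nT)^{-1}\sum_tS_t^4$ has mean at most $C/n$ and variance at most $C/(nT)$. Lemma A.1, with the trivial $\sigma$-field and $Q_{\mathbf h}=1/n$, yields

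$$\Lambda/n\le C/n+\Xi/T,\qquad\text{and hence}\qquad\max_{\mathbf h}\Lambda=O_P(1). \tag{7}$$

Truncation at $z_t$ requires $\|\hat G(z_t)-G(z_t)\|>\kappa$. For large $n$ this event has probability at most $Ce^{-cn}$, by the splitting in Lemma A.2 and Bernstein's inequality. A union bound over at most $T$ points and $O(\log^2T)$ pairs proves (d).

We also have

$$\|\hat G_\kappa(z_t)^{-1}-G(z_t)^{-1}\|\le C\|\hat G(z_t)-G(z_t)\|\le CU_t/\sqrt n . \tag{8}$$

This follows from the resolvent identity if $\|\hat G-G\|\le\kappa$, and from boundedness of both inverses otherwise.

**(ii) The bias.** Write $b(z_s)=\psi(z_t,z_s)^\top\mathfrak b_t+\tilde b_{z_t}(z_s)$, where $\mathfrak b_t=(b,h\partial_ub,\bar a\nabla_xb)(z_t)$ is bounded. With all matrices evaluated at $z_t$,

$$\beta_t-(Lb-b)(z_t)=e_1^\top(\hat G_\kappa^{-1}\hat G-I)\mathfrak b_t+e_1^\top(\hat G_\kappa^{-1}\hat\Psi_t-G^{-1}\Psi_t)+\Big\{\sum_sA_{ts}g_1(z_s)-g_1(z_t)\Big\}.$$

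The matrix in the first term has norm at most one and vanishes unless $\|\hat G-G\|>\kappa$. That term is therefore at most $CU_t^2/n$ in absolute value. The second is at most $C\omega U_t/\sqrt n$, by (8). The third is at most $CU_t\|g_1\|_\infty$, because $|A_{ts}|\le CI_{ts}/n$. By (7),

$$\big\langle\{\beta_t-(Lb-b)(z_t)\}^2\big\rangle\le C(n^{-2}+\omega^2/n)+\Xi r_T .$$

The variables $(Lb-b)^2(z_t)$ are bounded and $q$-dependent. Their average has mean $B$ and variance at most $CB/T$, so Lemma A.1 applies to it, after centering, with $Q_{\mathbf h}=B+1/n$. Now use $|x^2-y^2|\le\epsilon y^2+(1+1/\epsilon)(x-y)^2$. For every $\epsilon$ and all sufficiently large $n$,

$$|\hat B-B|\le\epsilon(B+1/n)+C_\epsilon\omega^2/n+\Xi r_T. \tag{9}$$

**(iii) The noise.** Let $\mathcal D$ be generated by the covariates, the labels and the source. For a fixed vector $y$ and a fixed matrix $Q$, (A2) implies

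$$\operatorname{Var}(y^\top\varepsilon)\le C|y|^2,\qquad\operatorname{Var}(\varepsilon^\top Q\varepsilon)\le C\|Q\|_F^2 .$$

For the second bound, expand the variance into covariances and fourth cumulants and use $2|Q_{ij}Q_{kl}|\le Q_{ij}^2+Q_{kl}^2$.

Rows $t$ and $t'$ of $A$ overlap only if $I_{tt'}=1$, so $|(AA^\top)_{tt'}|\le CI_{tt'}\Pi_t/n$. Consequently

$$\|A\|_F^2+\|AA^\top\|_F^2\le CT\Lambda/n,\qquad\|A\|_{\rm op}^2\le\|AA^\top\|_F\le C(\Lambda/\theta)^{1/2}.$$

Given $\mathcal D$, the linear terms in (6) thus have variance at most $C\hat B(\Lambda/\theta)^{1/2}/T$. The quadratic terms have variance at most $C\Lambda/(nT)$. By (7) and Lemma A.1,

$$|\Delta-\hat B-\Phi(A)|\le\epsilon(\hat B+1/n)+\Xi/T, \tag{10}$$

where

$$\Phi(A)=\Big\langle\sum_{s,s'}A_{ts}A_{ts'}\gamma_{s-s'}\Big\rangle-2\iota\Big\langle\sum_sA_{ts}\gamma_{s-t}\Big\rangle .$$

**(iv) Replacing $\Phi(A)$ by a deterministic quantity.** Define

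$$A^0_{ts}=\mathbf 1\{s\ne t\}\frac{\chi_{ts}L(z_t,z_s)}{p_*|\mathcal F|},\qquad D=\mathbb E\Phi(A^0).$$

Then $|A^0_{ts}|\le CI_{ts}/n$. By (8), $|A_{ts}-A^0_{ts}|\le Cn^{-3/2}U_tI_{ts}$ for $s\neq t$. The entry $A_{tt}$ is $O(1/n)$, and it vanishes when $\iota=1$.

Row $t$ of either matrix has Euclidean norm at most $C(U_t/n)^{1/2}$, and the difference of the two rows has norm at most $CU_t^{3/2}/n$. Summability of $(\gamma_k)$ and (7) give

$$|\Phi(A)-\Phi(A^0)|\le C\Lambda n^{-3/2}\le Cn^{-3/2}+\Xi/T .$$

Consider the terms of $|\mathcal E|\Phi(A^0)$ in which one of $t,s,s'$ equals a given $j$. Their absolute values sum to at most $C(1+\Pi_j)/n$. Resampling one innovation affects at most $q+1$ indices $j$, so Efron–Stein gives $\operatorname{Var}\Phi(A^0)\le C/(Tn^2)$. By Lemma A.1, for sufficiently large $n$,

$$|\Phi(A)-D|\le\epsilon/n+\Xi/T .$$

Combining this with (9), (10) and $\hat B\ge0$, and renaming $\epsilon$, proves (a).

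**(v) The order of $D$.** The spectral density is bounded above and below. The mean of the first term of $\Phi(A^0)$ therefore has the order of $\mathbb E\langle\sum_s(A^0_{ts})^2\rangle$, which is at most $C/n$.

For the reverse bound, note that $\sum_sA^0_{ts}=e_1^\top G(z_t)^{-1}\hat G(z_t)e_1+O(1/n)$ has mean $1+O(n^{-1/2})$. By Cauchy–Schwarz, for large $n$,

$$\tfrac12\le\Big(\mathbb E\sum_sA^0_{ts}\Big)^2\le\mathbb E[n\Pi_t]\ \mathbb E\sum_s(A^0_{ts})^2\le Cn\,\mathbb E\sum_s(A^0_{ts})^2 .$$

For the second term of $\Phi(A^0)$, the bounded pair densities give $\mathbb E|A^0_{ts}|\le C\bar a^d/n=C/\lambda$. Its mean is therefore $O(1/\lambda)$. This completes (b).

**(vi) The limit of $\lambda D$.** Fix $a$, and let constants depend on it. Then $|A^0_{ts}|\le C\lambda^{-1}\mathbf 1\{|s-t|\le Th\}$. In each row, the terms of $\lambda\Phi(A^0)$ at lag $k$ total at most $C|\gamma_k|$. By dominated convergence we may treat each $k$ separately. We may also discard the proportion $O(h)$ of rows with $u=t/T\notin[h,1-h]$.

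For $u\in[h,1-h]$, replacing $f(u',\cdot)$ by $f(u,\cdot)$ changes $G(z)$ by $O(h)$. After this replacement, symmetry of $K$ makes the time regressor orthogonal to the others. Hence

$$hL(z,z')=K\Big(\frac{u'-u}h\Big)\{\ell_{a,u}(x,x')+O(h)\}. \tag{11}$$

The kernel $\ell_{a,u}(x,y)$ is bounded and Lipschitz in $(u,x,y)$. By (A1), replacing $X_s$ by $X_s(u)$ for $|s-t|\le Th$ costs $O(h)$ in expectation.

Consider the first term of $\Phi(A^0)$ with $s'=s+k$. For all but $O(1)$ values of $s$, both indices differ from $t$ and $X_t(u)$ is independent of $(X_s(u),X_{s+k}(u))$. If both indices lie in $\mathcal F$, then $\mathbb E\chi_{ts}\chi_{t,s+k}$ equals $p_*$ for $k=0$ and $p_*^2$ otherwise. Moreover, uniformly over the retained rows,

$$\frac1\lambda\sum_{s:\ s,s+k\in\mathcal F}K\Big(\frac{s-t}{Th}\Big)K\Big(\frac{s+k-t}{Th}\Big)\to w_kR .$$

The integrands defining $\nu_k$ and $\mu_k$ are continuous in $u$. Averaging over $t$ gives the limit $Rw_k\gamma_k\nu_k(a)$, divided by $p_*$ when $k=0$.

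For the second term, if $k\ne0$ and $t+k\in\mathcal F$, then (11) gives

$$\lambda\,\mathbb EA^0_{t,t+k}=K(0)\,\mathbb E\ell_{a,u}(X_0(u),X_k(u))+o(1).$$

Apart from endpoints, these rows form a union of residue classes modulo four. Their proportion in $\mathcal E$ tends to $w_k$ in the cv scheme and to $\mathbf 1\{4\nmid k\}$ in the test scheme. Summing over $k$ proves (c). ∎

## Appendix B

### B.1 Proof of Theorem 4.1

We first show that, for $N_0$ large and $n\ge N_0$,

$$D_{\rm cv}\ge\frac cn-\frac C\lambda\mathbf 1\{a\text{ unsafe}\}-\frac CT .$$

For unsafe $a$, this is Theorem 3.1(b). For $a$ below a small constant it also follows from (b), since $1/\lambda=\bar a^d/n$. Finitely many values remain, each with $v(a)>0$. For these, use Theorem 3.1(c) when $h$ is below a small constant $h_0$. When $h>h_0$, use (b) and $1/\lambda\le C/T$.

Apply (3) and (4) with a fixed small $\epsilon$. In (4), use $x_+\ge\vartheta x$ with $\vartheta\in(0,1)$ so small that $\vartheta C_\epsilon\omega^2/n$ is absorbed by the term $c/n$. This is possible because $\omega\le2M$. Simultaneously on $\mathcal H_T$, we obtain

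$$c\mathcal R-\Xi r_T\le{\rm ASE}\le C\mathcal R+\Xi r_T, \tag{12}$$

$$c\mathcal R-\frac C\lambda\mathbf 1\{a\text{ unsafe}\}-\Xi r_T\le\Delta_{\rm cv}\le C\mathcal R+\Xi r_T. \tag{13}$$

These inequalities keep their constants if $N_0$ is increased.

The pair $\hat{\mathbf h}$ minimizes $\Delta_{\rm cv}$, and $\lambda\ge\lambda_T$ on $\mathcal H_T$ whenever $a$ is unsafe. Thus (13) gives

$$\mathcal R(\hat{\mathbf h})\le C\Big(\min_{\mathcal H_T}\mathcal R+1/\lambda_T\Big)+\Xi r_T .$$

Now apply (12). ∎

### B.2 Proof of Theorem 4.2

Since $r_T\ge1/T$, we have $\tau_T\to0$. At the pair $(\tau_T,a_1)$, inequality (3) and $B\le C\omega^2$ give

$$\lambda_T\Delta_{\rm cv}\le\lambda_TD_{\rm cv}+\epsilon\bar a_1^{-d}+C_\epsilon c_1+o_P(1).$$

Choose $\epsilon$ small, then $c_1$ small and $N_0$ large. By Theorem 3.1(c), with probability tending to one,

$$\Delta_{\rm cv}(\hat{\mathbf h})\le-c_2/\lambda_T, \tag{14}$$

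where $c_2=|v(a_1)|/2$.

The rest of the argument uses only (14), with some $c_2>0$, and $\lambda_Tr_T\to0$. Write $\hat\lambda=|\mathcal F|\hat h$. By (13), with probability tending to one,

$$c\mathcal R(\hat{\mathbf h})+\frac{c_2}{2\lambda_T}\le\frac C{\hat\lambda}\mathbf 1\{\hat a\text{ unsafe}\}.$$

Hence $\hat a$ is unsafe and $\lambda_T\le\hat\lambda\le C\lambda_T$. It also follows that $1/\hat\lambda\le\mathcal R(\hat{\mathbf h})\le C/\lambda_T$. Inequality (12) now yields (5). ∎

### B.3 Proof of Corollary 4.3

(i) Since $\mathcal R\ge1/T$, sufficiency follows from Theorem 4.1.

If $\liminf\tau_T=0$, pass to a subsequence on which $\tau_T\to0$ and the minimum defining $\tau_T$ is attained at one fixed unsafe $a_1$. Then $v(a_1)<0$ and $\lambda_Tr_T\to0$. For $b=0$, Theorem 4.2 gives ${\rm ASE}(\hat{\mathbf h})\ge c/(T\tau_T)$ with probability tending to one along this subsequence. However, $\min_{\mathcal H_T}\mathcal R\le\mathcal R(1,1)=1/|\mathcal F|$.

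(ii) The unsafe values of $a$ are bounded away from zero, so $\tau_T$ is too. Take a grid pair with

$$h=a\asymp\min\{1,(T\eta^2)^{-1/(d+5)}\}.$$

It satisfies $n\ge cT^{4/(d+5)}$, and so belongs to $\mathcal H_T$ for large $T$. By Theorem 3.1(b),

$$\mathcal R(h,h)\le C\Big\{\eta^2h^4+\frac1{Th^{d+1}}\Big\}\le C\big\{\eta^{2(d+1)/(d+5)}T^{-4/(d+5)}+T^{-1}\big\}.$$

Apply Theorems 4.1 and 3.1(d). ∎

### B.4 Proof of Theorem 4.4

Fix $a$, and take $u$ at which $b_0(u,\cdot)$ is strictly convex or strictly concave. The map

$$x\mapsto\frac{\int yW_a(x,y)f(u,y)\,dy}{\int W_a(x,y)f(u,y)\,dy}$$

is continuous from $[0,1]^d$ to itself, so it has a fixed point $x$ by Brouwer's theorem. At this point the regressors $y-x$ are orthogonal to the constant. Therefore $\ell_{a,u}(x,\cdot)f(u,\cdot)$ is a probability density with mean $x$.

By the strict Jensen inequality, the integrand of $\mathcal B(a)$ is positive at $(u,x)$. It is continuous, so $\mathcal B(a)>0$. The set of $a$ with $v(a)<0$ is finite and nonempty, so $c_*$ is attained and lies in $(0,\infty)$.

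For the finitely many unsafe $a$, we have $n\asymp\lambda$ and $\omega\le C|\alpha_T|$. By (11), $B=\alpha_T^2\{\mathcal B(a)+O(h)\}$, where the boundary rows and the Riemann error are included in $O(h)$. Given $\epsilon'>0$, choose $\epsilon$ in (3) and (4) small, then $h_0$ small and $N_0$ large. For all unsafe $a$ and all $h\le h_0$ with $n\ge N_0$, Theorem 3.1 gives

$$\Big|\Delta_{\rm cv}-\alpha_T^2\mathcal B(a)-\frac{v(a)}\lambda\Big|\le\epsilon'\Big(\alpha_T^2+\frac1\lambda\Big)+\Xi r_T. \tag{15}$$

In case (i), $\alpha_T^2\le c_*/\lambda_T$ and

$$\alpha_T^2\mathcal B(a_*)+v(a_*)/\lambda_T\le-\epsilon_0|v(a_*)|/\lambda_T .$$

For small $\epsilon'$, inequality (15) at $(\tau_T,a_*)$ implies (14) with some $c_2>0$. The argument following (14) then gives (5).

In case (ii), every pair in $\mathcal H_T$ with unsafe $a$ satisfies $1/\lambda\le\alpha_T^2/c_*$ and $\mathcal R\le C\alpha_T^2$. It also satisfies

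$$\alpha_T^2\mathcal B(a)+\frac{v(a)}\lambda\ge\mathcal B(a)\Big(\alpha_T^2-\frac{c_*}{\lambda_T}\Big)\ge\frac{\epsilon_0}{1+\epsilon_0}\alpha_T^2\mathcal B(a).$$

For small $\epsilon'$, (15) therefore gives $\Delta_{\rm cv}\ge c\mathcal R-\Xi r_T$ when $h\le h_0$. When $h>h_0$, the indicator term in (13) is $O(1/T)$. Thus (13) holds on all of $\mathcal H_T$ without its indicator term, and the last step of Section B.1 gives the claim. ∎

### B.5 Proof of Theorem 5.1

Assumptions (A1)–(A6) hold with $q=0$. We have $K(0)=3/4$, $R=3/5$, $p=9/10$ and $\nu_0(\infty)=2$. Since $w_k\ge2/3$ and $\gamma_k=\gamma_0\phi^{|k|}$, we get $\Gamma\ge\frac43\gamma_0\phi/(1-\phi)$. By (2),

$$v(\infty)=\frac43\gamma_0-\frac9{10}\Gamma\le\gamma_0\Big(\frac43-\frac65\,\frac\phi{1-\phi}\Big)<0,$$

because $\phi>10/19$.

We always have $n\le\lambda$, with equality at $a=\infty$. Hence $(\tau_T,\infty)\in\mathcal H_T$ and $N_T\le\lambda_T\le N_T/\varrho$. In particular, $\lambda_Tr_T=O(T^{-1/6})$. For large $T$ the search set also contains a pair $h=a\asymp T^{-1/6}$, so $\min_{\mathcal H_T}\mathcal R\le CT^{-2/3}$ for both estimators.

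The function $m^{(0)}$ is strictly concave in $x$. Part (a) follows from Theorem 4.4(ii) with $b_0=m^{(0)}$, amplitude one and $\epsilon_0=1/2$, once $N_0$ is large. Part (b) follows from the same theorem with $b_0=-(u^2+x^2)/2$ and $C_1=2c_*$. Part (c) follows from Theorem 4.2 with $a_1=\infty$, since $\omega\le C|\alpha_T|$.

For (d), put $\Gamma'=\sum_{4\nmid k}\gamma_k$ and $\Gamma''=\sum_{4\mid k,\,k\ne0}\gamma_k$. The autocovariances decrease in $|k|$, so $\Gamma''\le\Gamma'/3$ and $\Gamma=\frac23\Gamma'+\Gamma''\le\Gamma'$. Hence, for every $a$,

$$v_{\rm test}(a)-v(a)=R\gamma_0\nu_0(a)(1-1/p)-2K(0)(\Gamma'-\Gamma)\le0 .$$

By Theorem 4.2, with probability tending to one $\hat a$ lies in the finite unsafe set and $\tau_T\le\hat h\le C\tau_T\to0$. Apply (3) to the test scheme, (4) to the cv scheme, and Theorem 3.1(c) to both. For $N_0$ large in terms of $\epsilon$,

$$\lambda_T\Delta_{\rm test}(\hat{\mathbf h})\le\lambda_T\Delta_{\rm cv}(\hat{\mathbf h})+C\epsilon+C_\epsilon\alpha_T^2\lambda_T+o_P(1).$$

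By (14), the first term on the right is at most $v(\infty)/2$ with probability tending to one. Choose $\epsilon$ small and then reduce $c_1$. With probability tending to one, the transfer estimator then satisfies $\Delta_{\rm test}(\hat{\mathbf h})\le v(\infty)/(4\lambda_T)$.

For the target-only estimator, (4) and Theorem 3.1(b) give $\Delta_{\rm test}\ge-C\mathcal R-\Xi/T$ throughout $\mathcal H_T$. At its selected bandwidth, $\mathcal R=O_P(T^{-2/3})=o_P(1/\lambda_T)$ by Theorem 4.4(ii). The two test errors share the term $\langle\varepsilon_t^2\rangle$, so subtracting them proves (d). ∎
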